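\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Result}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\title{Non-Integer Poisoning Exponents in Language Modeling:\\ An Architecture-Free Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fraction $\eps$ of a pre-training corpus is poisoned, clean perplexity has been observed to rise like $C\eps^a$ with non-integer $a$. The existing explanation assumes a heavy tail and retunes a truncation level, or the training time, for each $\eps$. We prove that next-token prediction produces such a law with neither assumption. Let poison passages be inserted into clean text, both generated with fading memory. For every sufficiently accurate model, of any architecture, the degradation is of order $\eps^\kappa$ over a range of $\eps$ whose number of decades is proportional to the context length. Here $\kappa$ is the root of an explicit equation in the two sources, and lies in $(1,2)$ unless passages carry little information. For generic finite-context sources the ratio to $\eps^\kappa$ converges. For general poison we give a necessary and sufficient condition for a non-integer exponent. We also locate the end of the law: with $D$ training tokens, no algorithm is affected by $o(D^{1-1/\kappa})$ poison tokens, while for finite-state sources maximum likelihood follows the law from a polylogarithmic factor above this count. Finally, in a gated model, the exponent moves from $1$ to $\kappa$ during gradient training, and a second non-integer exponent appears when the model error is of order one.
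\end{abstract}

\section{Introduction}

Clean language-modeling loss follows power laws in model and data size \citep{kaplan,hoffmann}. Halder, Dey and Pehlevan \citep{hdp} recently reported a power law in the poison rate as well. They trained pairs of transformers with identical architectures and schedules, one on clean text and one with a fraction $\eps$ of poisoned tokens. On clean validation data they found
\begin{equation}
\Delta(\eps):=\frac{\mathrm{PPL}_{\rm poisoned}(\eps)}{\mathrm{PPL}_{\rm clean}}-1\approx C\eps^a ,
\label{eq:law}
\end{equation}
where $a$ is not an integer. For their larger models, $a$ begins near $1$ and grows with training.

They also showed why this needs an explanation: an analytic objective with a nondegenerate optimum gives $a=2$. They escape this \emph{analyticity barrier} in truncated regression with Pareto covariates and, under spectral hypotheses, in a quadratic approximation to pre-training. In both cases the truncation level or the training horizon is chosen as a function of $\eps$. At a fixed horizon their expansion contains only $\eps$ and $\eps^2$. It has therefore remained open whether cross-entropy training with a common schedule has any reason to produce \eqref{eq:law}, what would determine $a$, and what happens at very small $\eps$.

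We answer these questions for models that fit their training distribution well. Let $P(w)$ be the probability of the word $w$ in clean text, and $Q(w)$ the probability that a poison passage equals $w$. The exponent is the number $\kappa>1$ at which
\begin{equation}
\sum_{|w|=\ell}P(w)^{1-\kappa}\,Q(w)^{\kappa}
\quad\text{neither grows nor decays as }\ell\to\infty,
\label{eq:root}
\end{equation}
provided that this number is below $2$.

\paragraph{Technical contributions:}
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt,topsep=2pt]
\item \textbf{What the law requires.} For arbitrary sources, the clean cost of poisoning is the rate of poison passages times the chance of recognizing one (Result~\ref{res:formula}). An exponent $a\in(1,2)$ occurs if and only if the evidence in a passage has an exponential tail of rate $a-1$ (Result~\ref{res:iff}).
\item \textbf{A law for all architectures.} Our main result is that sources with fading memory have such a tail, and that the degradation has exact order $\eps^\kappa$ (Results~\ref{res:main} and~\ref{res:models}). The only hypothesis on the trained model is a bound on its excess training loss.
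\item \textbf{The end of the law.} With $D$ tokens, the law sets in at $\eps=D^{-1/\kappa}$, up to logarithms. Below that rate no training algorithm is affected (Result~\ref{res:data}).
\item \textbf{Finite time and model error.} For a trainable gate we compute the scaling function that joins slope $1$ to slope $\kappa$ at matched training time (Result~\ref{res:flow}). We also obtain a non-integer exponent without assuming that the model is accurate (Result~\ref{res:error}).
\end{enumerate}

\section{Related Work}

\paragraph{Poisoning and data mixtures.}
The question and the observable come from \citep{hdp}. Work on targeted attacks measures attack success, and finds that it can depend on a nearly constant number of poison documents \citep{souly}. Theories of data mixing study capacity competition \citep{dai} or regression with prescribed spectra \citep{wu}. In our setting no power law is put into the data or the model.

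\paragraph{Sparse mixtures.}
It is a classical principle of detection theory that the distance from a distribution to a sparse contamination of it is governed by the tail of the likelihood ratio \citep{ingster,donoho,caiwu}. Results~\ref{res:formula} and~\ref{res:iff} apply this principle to unmarked passages in dependent text. The score $W$ below is an average likelihood ratio over intervals, as in \citep{chan}. The view of a language model as inferring a latent source from its context appears in \citep{xie}.

\paragraph{Power laws from random products.}
Products of a random number of factors have Pareto tails \citep{kesten,goldie}, and equations like \eqref{eq:root} govern high-scoring segments of Markov sequences \citep{karlin}. Our tail estimate is a version of Cram\'er's tilting argument. For independent tokens and geometric passage lengths, the ideal degradation at infinite context is, up to sign, the Lyapunov exponent of a $2\times2$ random product. Derrida and Hilhorst \citep{dh} predicted a non-integer term for such products. It is established in \citep{ggg} for exponents below one and smooth disorder, and \citep{havret} gives non-matching bounds for non-integer exponents above one. We work at finite context, by a different method, and our sources need not have any finite-dimensional transfer matrix.

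\section{What a non-integer law requires}
\label{sec:requires}

The vocabulary is finite. Clean text is a stationary process in which every word $w$ has probability $P(w)>0$ of appearing at a given position. Poison passages are drawn from a distribution $Q$ on nonempty words, with finite mean length $m$. After each clean token, independently with probability $\delta$, a fresh passage is inserted. Nothing marks its ends. The fraction of poisoned tokens is
\[
\eps=\frac{\delta m}{1+\delta m},\qquad\text{so that}\qquad \delta\sim\eps/m .
\]
Let $P_n$ and $M$ be the laws of $n$ consecutive tokens of the clean and of the stationary poisoned stream.

A language model with context length $n$ defines a distribution $f$ on such windows, by multiplying its next-token probabilities. Its clean loss is $\mathcal R(f)=-\frac1n\E_P\log f$, and its perplexity is $e^{\mathcal R(f)}$. The population training loss is minimized by $f=M$. The \emph{ideal degradation} is therefore
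\[
\Delta_n(\eps):=\mathcal R(M)-\mathcal R(P_n)=\tfrac1n\KL(P_n\|M).
\]
We study $\Delta_n$ first and pass to trained models in Section~\ref{sec:trained}. Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, may depend on the sources but not on $n$ or $\eps$.

For an interval $I\subseteq[1,n]$, write a window as $x=uwv$ with $w=x_I$, and set
\[
\nu_I(x):=P(uv)\sum_{u',v'}Q(u'wv'),\qquad
\nu:=\sum_I\nu_I,\qquad W(x):=\frac{\nu(x)}{P(x)} .
\]
Here $u'$ ranges over all words, including the empty one, if $1\in I$, and is empty otherwise. The same rule applies to $v'$ and $n\in I$. Thus $\nu$ describes windows that meet exactly one passage. Its total mass is $m_n:=n+m-1$.

\begin{theorem}[Recognition formula]
\label{res:formula}
Let $h(t):=1-t^{-1}\log(1+t)=\int_0^1\frac{st}{1+st}\,ds$. For all sources as above and all $n\delta\le c$,
\begin{equation}
\Delta_n(\eps)=\frac{\delta}{n}\sum_x\nu(x)\,h\bigl(\delta W(x)\bigr)+O(n\delta^2).
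\label{eq:formula}
\end{equation}
The constants depend only on $m$.
\end{theorem}

See Appendix~\ref{app:formula} for the proof. To leading order, $\delta W$ is the posterior odds that the window contains poison, and $h(t)\asymp\min\{1,t\}$. So each recognizable passage in the corpus costs about one nat on clean text, because the model must reserve probability for it. Passages that cannot be recognized cost much less.

\begin{definition}[Fading memory]
A positive function $F$ on nonempty words has \emph{fading memory} if, for some $K$ and all nonempty $u,v$,
\[
K^{-1}F(u)F(v)\le F(uv)\le KF(u)F(v).
\]
\end{definition}

This holds for hidden Markov generators with positive transition, emission and stopping probabilities. It also holds for \emph{finite-context} generators. These are the generators whose next-token probabilities, and stopping probabilities in the case of $Q$, are positive and depend only on the last $k$ tokens. Any softmax network run on a sliding window is an example.

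Define the likelihood ratio of a passage by $\lambda(w):=Q(w)/P(w)$. Its logarithm is the evidence that the passage carries.

\begin{theorem}[Characterization of non-integer exponents]
\label{res:iff}
Let $P$ have fading memory, and let $Q$ be any passage distribution whose length has an exponential moment. Let $\theta\in(0,1)$, and let $\eps\to0$ with $\log(1/\eps)\ll n=\eps^{-o(1)}$. Then
\[
\Delta_n(\eps)=\eps^{1+\theta+o(1)}
\quad\Longleftrightarrow\quad
Q(\log\lambda>z)=e^{-\theta z+o(z)}\ \text{ as }z\to\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app:iff}. Recognizing a passage takes about $\log(1/\eps)$ nats of evidence. An ordinary exponential tail, evaluated at this threshold, is a power of $\eps$.

\section{The scaling law and its non-commuting limits}
\label{sec:main}

\subsection{The exponent of a pair of sources}

From now on both $P$ and $Q$ have fading memory. Put
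\[
Z_\ell(s):=\sum_{|w|=\ell}P(w)\lambda(w)^s,\qquad
\psi(s):=\lim_{\ell\to\infty}\tfrac1\ell\log Z_\ell(s).
\]
We have $Z_{\ell+\ell'}(s)\asymp Z_\ell(s)Z_{\ell'}(s)$. By Fekete's lemma, applied in both directions, the limit exists and $Z_\ell(s)\asymp e^{\ell\psi(s)}$. The function $\psi$ is convex, with $\psi(0)=0$. Also $\psi(1)<0$, since $\sum_\ell Z_\ell(1)=1$. Let $\kappa$ be the zero of $\psi$ in $(1,\infty)$, or $\kappa=\infty$ if there is none. Then $\kappa\in(1,2)$ exactly when $\psi(2)>0$.

For finite-context sources with next-token probabilities $p$ and $q$, the number $e^{\psi(s)}$ is the Perron root of the matrix
\[
A_s(\xi,\xi')=p(y\mid\xi)^{1-s}q(y\mid\xi)^s .
\]
Here $\xi'$ is the length-$k$ context that follows $\xi$ after the token $y$, and all other entries vanish. The stop symbol is not a token, so $\sum_yq(y\mid\xi)<1$. We call the pair \emph{non-arithmetic} if the sums of $\log(q/p)$ around cycles of contexts do not all lie in one lattice $d\mathbb Z$.

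\begin{theorem}[Poisoning law]
\label{res:main}
Let $P$ and $Q$ have fading memory.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em,itemsep=2pt]
\item If $\kappa<2$, there is $C_0$ such that
\[
C_0^{-1}\eps^\kappa\le\Delta_n(\eps)\le C_0\,\eps^\kappa
\qquad\text{whenever}\qquad
e^{-n/C_0}\le\eps\le(C_0n)^{-1/(2-\kappa)} .
\]
\item If in addition the sources are finite-context and non-arithmetic, there is $C_\star\in(0,\infty)$ such that
\[
\Delta_n(\eps)=C_\star(\eps/m)^\kappa(1+o(1))
\qquad\text{as }\eps\to0\text{ with }\log(1/\eps)\ll n\ll\eps^{\kappa-2}.
\]
\item If $\kappa\ge2$, then $\Delta_n(\eps)\le\eps^{2-o(1)}$ as $\eps\to0$ with $n=\eps^{-o(1)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The main difficulty is that the model does not know where a passage begins or ends, so about $n^2$ hypotheses compete in $W$. We show that the contribution of an overlapping hypothesis decays exponentially in its misalignment. This is why no power of $n$ or of $\log(1/\eps)$ appears.

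\subsection{Every exponent between one and two occurs}

Let $P$ and $\widetilde P$ be two different stationary finite-context languages. Take passages to be excerpts of $\widetilde P$ with geometric length of mean $m$. Writing $D_s$ for the R\'enyi divergence rate of $\widetilde P$ from $P$, the equation $\psi(\kappa)=0$ becomes
\begin{equation}
\Bigl(1-\frac1\kappa\Bigr)D_\kappa=-\log\Bigl(1-\frac1m\Bigr).
\label{eq:renyi}
\end{equation}
The left side increases strictly and continuously from $0$. Hence the exponent is non-integer as soon as $m>(1-e^{-D_2/2})^{-1}$, and each value in $(1,2)$ occurs for exactly one $m$. For long passages, $\kappa-1\sim1/(mD_1)$, the reciprocal of the mean evidence per passage. As an example, let clean tokens be fair bits and poison tokens be bits of mean $0.9$. Then $m=5,10,100$ give $\kappa\approx1.85,\ 1.33,\ 1.03$.

The pair is non-arithmetic for all but countably many $m$. Indeed, $\log(\tilde p/p)$ has negative mean under $P$ and positive mean under $\widetilde P$, so two cycles have different averages. The ratio of their sums of $\log(q/p)$ is then a nonconstant M\"obius function of $\log(1-1/m)$.

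\subsection{Why the analyticity barrier does not apply}

For fixed $n$, the function $\Delta_n$ is analytic at $0$ and is $O(\eps^2)$, in agreement with \citep{hdp}. Result~\ref{res:main} shows that this regime begins only at poison rates exponentially small in $n$. The limits of long context and small poison rate do not commute.

Both ingredients of the mechanism in \citep{hdp} are present, but they now follow from the task. The heavy tail is $Q(\lambda>t)\asymp t^{1-\kappa}$, and it arises because a sequence probability is a product over tokens. The truncation is the saturation of $h(\delta W)$ at $W\approx1/\delta$, and it arises because a posterior probability cannot exceed one.

\begin{remark}[Whole documents]
Suppose instead that $P$ and $Q$ are fading-memory distributions on documents, and that training samples come from $(1-\eps)P+\eps Q$. The computation \eqref{eq:G} below shows that the ideal degradation per document is $\eps\,\E_Qh(\eps\lambda)+O(\eps^2)$. Lemma~\ref{lem:tail} applies without change, so this is again of order $\eps^\kappa$ when $\kappa<2$.
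\end{remark}

\section{How the law appears in trained models}
\label{sec:trained}

\subsection{Any accurate model}

Let $f_{\rm p}$ and $f_{\rm c}$ be the outputs of a poisoned and a clean run. The measured degradation is $\Delta=\exp(\mathcal R(f_{\rm p})-\mathcal R(f_{\rm c}))-1$. Let
\[
\eta:=\tfrac1n\max\bigl\{\KL(M\|f_{\rm p}),\ \KL(P_n\|f_{\rm c})\bigr\}
\]
be the larger of their excess losses, each on its own training distribution.

\begin{theorem}[Independence of the architecture]
\label{res:models}
If $n\delta\le c$, then
\[
\bigl|\log(1+\Delta)-\Delta_n\bigr|\le4\eta+5\sqrt{\eta\Delta_n}.
\]
In particular, in the setting of Result~\ref{res:main}(i) or (ii), $\Delta=\Delta_n(1+o(1))$ whenever $\eps\to0$ and $\eta=o(\eps^\kappa)$.
\end{theorem}

See Appendix~\ref{app:models}. Thus one architecture, trained with one schedule to accuracy $\eta$, follows the law at all rates $\eps\gg\eta^{1/\kappa}$ in the range of Result~\ref{res:main}.

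\subsection{Finite data and the end of the law}

Let the corpus consist of $\lfloor D/n\rfloor$ independent windows, with $n=\lceil\log^2D\rceil$.

\begin{theorem}[Critical poison rate]
\label{res:data}
Let $\kappa<2$, and let $D\to\infty$ with $\eps^{2-\kappa}\log^2D\to0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em,itemsep=2pt]
\item If $D\eps^\kappa\to0$, then for every training algorithm the two runs can be coupled so that $f_{\rm p}=f_{\rm c}$ with probability tending to one.
\item Suppose the sources are finite hidden Markov generators. There is a class of models stored in $O(\log D)$ bits, depending only on $D$, the vocabulary and a bound on the number of states, with the following property. If both runs minimize empirical cross-entropy over this class and $D\eps^\kappa\gg\log^4D$, then $\Delta/\Delta_n\to1$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:data}. The critical number of poison tokens is $D^{1-1/\kappa}$, up to logarithms. A degradation exponent slightly above one therefore corresponds to a critical count that grows very slowly with the corpus. In the example with $m=100$ it grows like $D^{0.03}$. This resembles the finding of \citep{souly}, although that work measures backdoor success.

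\subsection{Finite training time and inaccurate models}

To see what happens when $\eta$ is not negligible, consider a backbone and a poison expert joined by a trainable gate:
\begin{equation}
f_\gamma:=(1-\gamma m_n)P_n+\gamma\nu,\qquad 0\le\gamma\le\frac1{2m_n}.
\label{eq:gate}
\end{equation}

\begin{theorem}[Drift of the exponent at matched time]
\label{res:flow}
Take sources as in Result~\ref{res:main}(ii) and $n=\lceil\log^2T\rceil$. In both runs, start from $\gamma=T^{-1/4}$ and train $\log\gamma$ for time $T$ by gradient flow on the population loss per token. If $\delta=zT^{-1/\kappa}$ with $z>0$ fixed, then as $T\to\infty$,
\[
T\Delta\to\Psi(z):=C_\star(y_z^\kappa-y_0^\kappa),
\qquad\text{where }y_z>z\text{ solves}\quad
\int_{y_z}^\infty\frac{dy}{y^\kappa(y-z)}=\kappa C_\star .
\]
Moreover $\Psi(z)\sim\frac{\kappa}{\kappa+1}C_\star y_0^{\kappa-1}z$ as $z\to0$, and $\Psi(z)\sim C_\star z^\kappa$ as $z\to\infty$.
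\end{theorem}

See Appendix~\ref{app:flow}. At a given poison rate, the exponent is $1$ early in training and $\kappa$ late in training, with crossover at $T\asymp\eps^{-\kappa}$. This is the direction of drift reported for the larger models in \citep{hdp}.

Next, replace the backbone by any stationary fading-memory language $\widehat P$, however far it is from $P$. Define $\hat\nu$, $\widehat W$, $\hat\kappa$ and the family \eqref{eq:gate} from the pair $(\widehat P,Q)$. The data still come from $P$ and $Q$.

\begin{theorem}[Order-one model error]
\label{res:error}
Suppose that $\hat\kappa<3/2$, and that opening the gate hurts on clean text, in the sense that $\E_P\widehat W\le(1-\sigma)m_n$ for some $\sigma>0$ and all large $n$. Let each run choose the $\gamma$ that minimizes its population loss. As $\eps\to0$ with $\log(1/\eps)\ll n=\eps^{-o(1)}$,
\[
\Delta=\eps^{1/(2-\hat\kappa)+o(1)} .
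\]
\end{theorem}

The proof is in Appendix~\ref{app:error}. In the binary example, the hypotheses hold for large $m$ if the backbone predicts independent bits of mean $0.55$. Model error changes the exponent, which nevertheless stays strictly between $1$ and $2$.

\section{Conclusion and limitations}

A non-integer poisoning law is the normal behavior of an accurate language model on sources with fading memory, once passages carry enough evidence. Its exponent is determined by the two sources, and the same exponent determines how much poison is needed to affect training. Equation~\eqref{eq:renyi} can be tested by changing the passage length while keeping the token-level poison rate fixed.

We ran no experiments, and we do not claim to predict the exponents measured in \citep{hdp}. Those poison documents are long and contain a rare trigger, so Result~\ref{res:formula} points to a small, nearly linear ideal degradation. Limited capacity and the loss of clean tokens may well dominate there. We do not explain exponents below one. Result~\ref{res:models} needs an excess loss small compared with the effect being measured, and Results~\ref{res:flow} and~\ref{res:error} remove this requirement only for a trainable gate. Contexts longer than $\eps^{\kappa-2}$ are not covered.

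\appendix

\section{Proofs for general sources}

The integral form of $h$ shows that it is increasing and concave, with $h(0)=0$. It is therefore subadditive, and
\[
\tfrac14\min\{1,t\}\le h(t)\le\min\{1,t\}.
\]
Put $\varphi(t):=th(t)=t-\log(1+t)$, $\Lambda_I:=\nu_I/P_n$, and
\[
S(\delta):=\sum_wQ(w)\min\{1,\delta\lambda(w)\}=\delta\int_0^{1/\delta}Q(\lambda>t)\,dt .
\]

\subsection{Proof of Result~\ref{res:formula}}
\label{app:formula}

A given position of the poisoned stream is clean with probability $1-\eps$. A window therefore contains no poison with probability
\[
\pi_0=(1-\eps)(1-\delta)^{n-1}=1-\delta m_n+O(n^2\delta^2),
\]
and in that case its law is $P_n$. A passage $w$ starts at a given position with probability $(1-\eps)\delta Q(w)$. The clean tokens are independent of the insertions. So the probability that the window equals $x$ and meets exactly one passage, in the interval $I$, is $\delta c_I\nu_I(x)$. Here $c_I=(1-\eps)(1-\delta)^{j}$, where $j\le n$ counts the adjacent pairs of clean tokens. Hence
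\begin{equation}
M=\pi_0P_n+\delta\sum_Ic_I\nu_I+\rho,\qquad 1-Cn\delta\le c_I\le1,\qquad\rho\ge0 .
\label{eq:decomp}
\end{equation}
A passage of length $\ell$ can meet the window in $n+\ell-1$ positions, so $\nu$ has mass $m_n$. Comparing total masses in \eqref{eq:decomp}, we see that $\rho$ has mass $O(n^2\delta^2)$. With $f_\gamma$ as in \eqref{eq:gate}, it follows that
\begin{equation}
\|M-f_\delta\|_1\le Cn^2\delta^2 .
\label{eq:tv}
\end{equation}
Put $G(\gamma):=\frac1n\KL(P_n\|f_\gamma)$. For $n\delta\le c$, both $M$ and $f_\delta$ are at least $P_n/2$. The logarithm is $2$-Lipschitz on $[\frac12,\infty)$, so $\Delta_n=G(\delta)+O(n\delta^2)$.

Let $b:=\delta m_n=\E_P[\delta W]\le\frac12$. Pointwise,
\[
\log(1+\delta W)-\log(1+\delta W-b)=\frac{b}{1+\delta W}+O(b^2).
\]
The expectation of the right side is $b+O(b^2)$, because $0\le1-(1+\delta W)^{-1}\le\delta W$. Therefore
\begin{equation}
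nG(\delta)=b-\E_P\log(1+\delta W)+O(b^2)=\E_P\varphi(\delta W)+O(b^2).
\label{eq:G}
\end{equation}
Finally, $\E_P\varphi(\delta W)=\delta\sum_x\nu(x)h(\delta W(x))$. \qed

\subsection{Proof of Result~\ref{res:iff}}
\label{app:iff}

If $I$ contains neither $1$ nor $n$, then $\Lambda_I=P(uv)Q(w)/P(uwv)$ is within a factor $K^3$ of $\lambda(w)$. For $n\ge4$ there are at least $n/4$ such intervals of each length up to $n/2$. Using $W\ge\Lambda_I$ in \eqref{eq:formula} gives
\begin{equation}
\Delta_n\ge c\,\delta\sum_{|w|\le n/2}Q(w)\min\{1,\delta\lambda(w)\}-Cn\delta^2 .
\label{eq:lower}
\end{equation}

For the upper bound, define $\Phi(\omega):=\E_P\varphi(\omega/P_n)$ for nonnegative measures $\omega$. Since $\varphi$ is convex and $\varphi(Nt)\le N^2\varphi(t)$, we have $\Phi(\sum_{i\le N}\omega_i)\le N\sum_i\Phi(\omega_i)$.

Split $\nu$ according to the starting position and the full length $\ell$ of the passage. There are at most $2n$ pieces for each $\ell\le n$. Each piece is the marginal of a measure $P(uv)Q(w)$ on a larger window that contains the whole passage. By Jensen's inequality, marginalizing does not increase $\Phi$. So $\delta$ times such a piece has $\Phi$ at most $C\delta\sum_{|w|=\ell}Q(w)\min\{1,\delta\lambda(w)\}$. The pieces with $\ell>n$ have total mass at most $Ce^{-cn}$, and $\varphi'\le1$. Together with \eqref{eq:lower}, this yields
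\[
c\,\delta S(\delta)-C\delta e^{-cn}-Cn\delta^2\le\Delta_n\le Cn^2\delta S(\delta)+C\delta e^{-cn}+Cn\delta^2 .
\]
Under the assumptions on $n$, we conclude that $\Delta_n=\delta^{1+\theta+o(1)}$ if and only if $S(\delta)=\delta^{\theta+o(1)}$.

If $Q(\lambda>t)=t^{-\theta+o(1)}$, the integral form of $S$ gives $S(\delta)=\delta^{\theta+o(1)}$. Conversely, assume the latter. Then $Q(\lambda>t)\le S(1/t)=t^{-\theta+o(1)}$. Fix $\tau>0$, take $\delta=t^{-1-\tau}$, and split the integral at $t$:
\[
t^{-\theta-\theta\tau+o(1)}=S(\delta)\le t^{-\theta-\tau+o(1)}+Q(\lambda>t).
\]
Since $\theta<1$, the first term on the right is negligible. Letting $\tau\downarrow0$ gives the matching lower bound. \qed

\section{Proof of the poisoning law}
\label{app:main}

Both $P$ and $Q$ now have fading memory, and hence so does $\lambda$. We give all three the value $1$ on the empty word. Summing over the extensions $u',v'$ changes $Q(w)$ by a bounded factor. Therefore
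\begin{equation}
\Lambda_I(x)\asymp\lambda(x_I)\qquad\text{for every interval }I\subseteq[1,n].
\label{eq:compare}
\end{equation}

\subsection{The tail of the likelihood ratio}

\begin{lemma}
\label{lem:tail}
Let $\kappa<\infty$ and $\theta=\kappa-1$. For all $t\ge1$,
\[
c\,t^{-\theta}\le Q\bigl(\lambda(w)>t,\ |w|\le C\log(2t)\bigr)\le Q(\lambda>t)\le Ct^{-\theta}.
\]
In particular, if $\theta<1$ then $S(\delta)\le C\delta^\theta$ for all $\delta>0$.
\end{lemma}

\begin{proof}
The weight $\mu(w):=P(w)\lambda(w)^\kappa=Q(w)\lambda(w)^\theta$ has fading memory, and its sum over words of any one length is $Z_\ell(\kappa)\asymp1$. So for $L\ge|w|$, the extensions of $w$ to length $L$ have total weight $\asymp\mu(w)$.

Let $\mathcal S$ be the set of nonempty words with $\lambda>t$ that have no proper prefix with this property. On $\mathcal S$ we have $\lambda\asymp t$, and thus $Q\asymp t^{-\theta}\mu$. No word of $\mathcal S$ is a prefix of another, so $\sum_{w\in\mathcal S,|w|\le L}\mu(w)\le CZ_L(\kappa)\le C$ for every $L$. Every word with $\lambda>t$ extends some $w\in\mathcal S$, and all extensions of $w$ have total $Q$-mass at most $CQ(w)$. This proves the upper bound.

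Words of length $L$ with no prefix in $\mathcal S$ have $\lambda\le t$. Their total weight is at most $t^\theta Z_L(1)\le Ct^\theta e^{-cL}$. This is below $Z_L(\kappa)/2$ for some $L\le C\log(2t)$. The other words of length $L$ then have weight at least $c$. Hence $\sum_{w\in\mathcal S,|w|\le L}\mu(w)\ge c$, which proves the lower bound.
\end{proof}

\subsection{Misaligned passages}

For intervals $I=[i,j]$ and $J=[i+\alpha,j+\beta]$, call $(\alpha,\beta)$ their offsets. Define
\[
H(I,J):=\E_P\bigl[\Lambda_I\min\{1,\delta\Lambda_J\}\bigr].
\]

\begin{lemma}
\label{lem:overlap}
Suppose $S(\delta)\le C\delta^\theta$ for all $\delta>0$, where $\theta\in(0,1)$. The sum of $H(I,J)$ over disjoint pairs is at most $Cn^2\delta$. Its sum over intersecting pairs with given offsets $(\alpha,\beta)$ is at most $Cn\delta^\theta e^{-c(|\alpha|+|\beta|)}$.
\end{lemma}

\begin{proof}
By fading memory, the joint law under $P$ of a bounded number of disjoint segments is at most a constant times the product of their laws. For disjoint $I,J$, \eqref{eq:compare} thus gives $H(I,J)\le C\delta Z_{|I|}(1)Z_{|J|}(1)$. The first claim follows from $\sum_\ell Z_\ell(1)=1$.

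If $I$ and $J$ intersect, their union consists of $O=I\cap J$ and two overhangs, of lengths $|\alpha|$ and $|\beta|$. The signs of the offsets determine which interval contains each overhang. Let $A$ be the product of $\lambda$ over the overhangs in $I$, and $B$ the product over those in $J$. Then $\Lambda_I\le C\lambda(x_O)A$ and $\Lambda_J\le C\lambda(x_O)B$.

Fix the left end of $O$, treat the three segments as independent, and sum over the length of $O$. The result is at most
\[
C\,\E\Bigl[A\sum_wP(w)\lambda(w)\min\{1,\delta B\lambda(w)\}\Bigr]
=C\,\E\bigl[A\,S(\delta B)\bigr]\le C\delta^\theta\,\E[AB^\theta].
\]
An overhang of length $\ell$ contributes the factor $Z_\ell(1)$ or $Z_\ell(\theta)$ to the last expectation. Both decay exponentially, since $\psi(\theta)\le\theta\psi(1)<0$. There are at most $n$ choices for the left end of $O$.
\end{proof}

\subsection{Proof of Result~\ref{res:main}(i) and (iii)}

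By subadditivity,
\[
\sum_x\nu(x)h(\delta W(x))=\sum_I\E_P[\Lambda_Ih(\delta W)]\le\sum_{I,J}H(I,J).
\]
Under the hypothesis of Lemma~\ref{lem:overlap}, Result~\ref{res:formula} therefore gives
\begin{equation}
\Delta_n\le C\delta^{1+\theta}+Cn\delta^2\qquad(n\delta\le c).
\label{eq:upper}
\end{equation}
If $\kappa<2$, Lemma~\ref{lem:tail} allows $\theta=\kappa-1$. For $n\ge C\log(1/\delta)$, the same lemma with $t=1/\delta$ and \eqref{eq:lower} give $\Delta_n\ge c\delta^\kappa-Cn\delta^2$. When $C_0$ is large, the range in (i) ensures both conditions on $n$ and makes $n\delta^2$ a small multiple of $\delta^\kappa$. This proves (i).

If $\kappa\ge2$, then $\psi(1+\theta)<0$ for every $\theta\in(0,1)$. So $S(\delta)\le\delta^\theta\sum_\ell Z_\ell(1+\theta)\le C_\theta\delta^\theta$, and \eqref{eq:upper} proves (iii). \qed

\subsection{Proof of Result~\ref{res:main}(ii)}

We use the renewal theorem on the line \citep[Chapter~XI]{feller} in the following form. Let $(X_j)$ be a random walk with an independent starting point and non-arithmetic increments of mean $\bar x\in(0,\infty)$. Let $F$ be continuous and decay exponentially at $\pm\infty$. Then $\sum_j\E F(X_j-t)\to\bar x^{-1}\int F$ as $t\to\infty$.

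Let $\theta=\kappa-1$ and fix $r\ge1$. Let $W_I^r$ be the sum of $\Lambda_J$ over the intervals $J$ that meet $I$ with both offsets at most $r$ in absolute value. Then $h(\delta W)-h(\delta W_I^r)$ is nonnegative and is at most the sum of $\min\{1,\delta\Lambda_J\}$ over the other $J$. By Lemma~\ref{lem:overlap} and Result~\ref{res:formula},
\begin{equation}
\frac{\Delta_n}{\delta^\kappa}=\frac{1}{n\delta^\theta}\sum_I\E_P\bigl[\Lambda_Ih(\delta W_I^r)\bigr]+O(e^{-cr})+O(n\delta^{2-\kappa}),
\label{eq:localize}
\end{equation}
with constants independent of $r$. It suffices to show that the first term on the right converges for each $r$. The upper and lower limits of $\Delta_n/\delta^\kappa$ then differ by $O(e^{-cr})$ for every $r$. So they coincide, and their value $C_\star$ lies in $(0,\infty)$ by (i).

\emph{Removing the window.} Since $W_I^r\le C_r\lambda(x_I)$, the term indexed by $I$ is at most
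\[
C_r\sum_{|w|=|I|}Q(w)\min\{1,\delta\lambda(w)\}.
\]
Lengths below $\ell_0:=2(r+k)$ contribute $O_r(n\delta)$ to the sum over $I$. So do lengths above $L:=C\log(1/\delta)$, for $C$ large. Intervals within distance $r+k$ of an end of the window contribute $O_r(\delta^\theta)$. For every other interval of length $\ell$, the term is a number $t_\ell$ independent of the position and of $n$. There are $n-O_r(L)$ such intervals of each length in $[\ell_0,L]$. As $L=o(n)$, it remains to prove that $\delta^{-\theta}\sum_{\ell\ge\ell_0}t_\ell$ converges.

\emph{Reduction to a renewal sum.} Both sources have context length $k$. The ratio $W_I^r/\lambda(x_I)$ therefore depends only on the $r+k$ tokens on either side of each end of $I$, because all other factors cancel. Under $\nu_I$, the tokens outside $I$ have the clean law and are independent of $x_I$. So $\delta^{-\theta}\sum_{\ell\ge\ell_0}t_\ell$ is a finite linear combination, with coefficients independent of $\delta$, of sums
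\[
\delta^{-\theta}\sum_{w=u_0yv_0}Q(w)\,h\bigl(b\delta\lambda(w)\bigr)
=\sum_{w=u_0yv_0}\mu(w)\,F\bigl(\log\lambda(w)+\log\delta\bigr),
\qquad F(t):=e^{-\theta t}h(be^t).
\]
Here $b>0$ is a constant, the words $u_0,v_0$ are fixed and have length $r+k$, and $y$ ranges over all words. The function $F$ decays exponentially at both ends, because $0<\theta<1$.

Split the sum further according to the last $k$ tokens $\xi$ of $u_0y$. Up to constant factors, $\mu(w)$ is then the product of the entries of $A_\kappa$ along $y$, and $\lambda(w)$ is the product of $q/p$ along $y$. The matrix $A_\kappa$ is irreducible with Perron root $1$. Conjugating by its right Perron vector turns it into the transition matrix of a Markov chain $(\xi_j)$. Let $Y_j$ be the sum of $\log(q/p)$ over the first $j$ steps of this chain. Our sum is a constant multiple of
\[
\sum_{j\ge0}\E\bigl[F(Y_j+b'+\log\delta);\ \xi_j=\xi\bigr]
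\]
for some constant $b'$. The stationary drift of $Y_j$ is $\psi'(\kappa)>0$. So its values at successive visits to $\xi$ form a random walk with finite positive mean. This walk is non-arithmetic, since every cycle sum is the difference of the sums along two closed paths through $\xi$. The renewal theorem gives convergence as $\delta\to0$. \qed

\section{Proofs for trained models}

\subsection{Proof of Result~\ref{res:models}}
\label{app:models}

Put $g=P_n/M$ and $y=f_{\rm p}/M$. Both have mean one under $M$, and $0\le g\le2$ by \eqref{eq:decomp}. We have
\[
\KL(P_n\|f_{\rm p})-\KL(P_n\|M)=\E_M[g(y-1-\log y)]-\E_M[(g-1)(y-1)].
\]
The first term lies in $[0,2n\eta]$. In the second, write $y-1=(\sqrt y-1)^2+2(\sqrt y-1)$. Squared Hellinger distance is at most KL divergence, so
\[
\E_M(\sqrt y-1)^2\le n\eta,\qquad
\E_M(g-1)^2\le6\,\E_M(\sqrt g-1)^2\le6n\Delta_n .
\]
By $|g-1|\le1$ and Cauchy--Schwarz, the second term has absolute value at most $n\eta+2n\sqrt{6\eta\Delta_n}$. Divide by $n$ and use $0\le\mathcal R(f_{\rm c})-\mathcal R(P_n)\le\eta$. \qed

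\subsection{Proof of Result~\ref{res:data}}
\label{app:data}

(i) By \eqref{eq:upper}, the KL divergence between the clean and poisoned corpora is at most $D\Delta_n\le CD\eps^\kappa\to0$. By Pinsker's inequality the corpora can be coupled to agree with probability tending to one. Give both runs the same internal randomness.

(ii) The poisoned stream is a hidden Markov process. Its state records the state of the clean generator, together with the state of the poison generator or the fact that it is idle. Fix a bound on the number of such states. A model is specified by an initial law and, for each state, a joint law of the next token and the next state. Let $\mathcal F$ consist of the models in which each of these laws is proportional to a vector with entries in $\{1,\dots,D\}$.

Then $\log|\mathcal F|\le C\log D$, and every $f\in\mathcal F$ satisfies $f\ge e^{-B}$ with $B=Cn\log D$. Rounding up shows that each probability vector $a$ has an admissible approximation $a'\ge a/(1+C/D)$. So some $f_\circ\in\mathcal F$ has $\KL(M\|f_\circ)\le Cn/D$.

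We now use the standard affinity bound for maximum likelihood \citep{barron}. Let $N=\lfloor D/n\rfloor$, let $x_1,\dots,x_N$ be the training windows, and put $a_f=\sum_x\sqrt{M(x)f(x)}$. For each $f$, the variable $a_f^{-N}\prod_i\sqrt{f(x_i)/M(x_i)}$ has mean one. Its value at $f=f_{\rm p}$ thus has mean at most $|\mathcal F|$. Apply Jensen's inequality, and use that $f_{\rm p}$ has likelihood at least that of $f_\circ$:
\[
\E[1-a_{f_{\rm p}}]\le\frac{\log|\mathcal F|}{N}+\frac12\KL(M\|f_\circ)\le\frac{Cn\log D}{D}.
\]
For $y\ge e^{-B}$ we have $y-1-\log y\le C(1+B)(\sqrt y-1)^2$. Hence $\KL(M\|f)\le C(1+B)(1-a_f)$ on $\mathcal F$. The same argument applies to the clean run, and gives $\E\eta\le Cn\log^2D/D=o(\eps^\kappa)$. Markov's inequality and Results~\ref{res:main}(i) and~\ref{res:models} finish the proof. \qed

\subsection{Proof of Result~\ref{res:flow}}
\label{app:flow}

By Appendix~\ref{app:formula} and Result~\ref{res:main}(ii), $G(\gamma)=C_\star\gamma^\kappa(1+o(1))$ uniformly on $[T^{-2},T^{-1/5}]$. Since $G$ is convex, its difference quotients give $G'(\gamma)=\kappa C_\star\gamma^{\kappa-1}(1+o(1))$ uniformly on $[T^{-1},T^{-1/4}]$.

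Put $V=W-m_n$, so that $f_\gamma=(1+\gamma V)P_n$ and $\E_PV=0$. The flow is
\[
\frac{d\log\gamma}{dt}=\frac1n\,\E_M\frac{\gamma V}{1+\gamma V}.
\]
The integrand is at most $1$ in absolute value. By \eqref{eq:tv} we may replace $M$ by $f_\delta$ at a cost $O(n\delta^2)$. Writing $1+\delta V=(1-\delta/\gamma)+(\delta/\gamma)(1+\gamma V)$, we obtain
\[
\frac{d\log\gamma}{dt}=-(\gamma-\delta)G'(\gamma)+O(n\delta^2).
\]
Set $y=T^{1/\kappa}\gamma$ and $s=t/T$, and note that $Tn\delta^2\to0$. For each fixed $y_1>z$,
\[
\frac{dy}{ds}=-\kappa C_\star y^\kappa(y-z)(1+o(1))
\]
uniformly between $y_1$ and the initial value $T^{1/\kappa-1/4}$, which tends to infinity. The time needed to descend to $y_1$ therefore converges to $(\kappa C_\star)^{-1}\int_{y_1}^\infty y^{-\kappa}(y-z)^{-1}dy$. This is a continuous function of $y_1$ that decreases strictly from $\infty$ to $0$. The trajectory is monotone, so $y(1)\to y_z$. The clean run is the case $z=0$. Substituting both endpoints into $G$ gives $T\Delta\to\Psi(z)$.

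For small $z$, the equation defining $y_z$ reads
\[
\frac{y_z^{-\kappa}}{\kappa}+\frac{z\,y_z^{-\kappa-1}}{\kappa+1}+O(z^2)=\kappa C_\star ,
\]
so $y_z=y_0+z/(\kappa+1)+O(z^2)$. For large $z$, rescaling gives $\int_{y_z/z}^\infty y^{-\kappa}(y-1)^{-1}dy=\kappa C_\star z^\kappa\to\infty$, so $y_z/z\to1$. These are the two stated limits. \qed

\subsection{Proof of Result~\ref{res:error}}
\label{app:error}

Put $\theta=\hat\kappa-1<\frac12$, $\hat\lambda=Q/\widehat P$ and $g_\gamma=\log(1-\gamma m_n+\gamma\widehat W)$. Each run maximizes the mean of $g_\gamma$ under its training distribution. We have
\[
\log(1+\gamma\widehat W)-2\gamma m_n\le g_\gamma\le\min\bigl\{\log(1+\gamma\widehat W),\ \gamma(\widehat W-m_n)\bigr\}.
\]
In particular $-2\gamma m_n\le\E_Pg_\gamma\le-\sigma\gamma m_n$. So the clean run chooses $\gamma=0$, and $\Delta\asymp\gamma_\star$, where $\gamma_\star$ maximizes $\E_Mg_\gamma$.

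By \eqref{eq:decomp}, $M\ge\delta\nu/2$. Also $\widehat W\ge c\hat\lambda(x_I)$ for every $I$. Lemma~\ref{lem:tail}, applied to $(\widehat P,Q)$, gives $\E_Mg_\gamma\ge cn\delta\gamma^\theta-Cn\gamma$ whenever $n\ge C\log(1/\gamma)$. Taking $\gamma$ to be a small multiple of $\delta^{1/(1-\theta)}$ shows that
\begin{equation}
\E_Mg_{\gamma_\star}\ge cn\delta^{1/(1-\theta)} .
\label{eq:gain}
\end{equation}

Now fix $s\in(0,\theta)$. By subadditivity and \eqref{eq:compare},
\[
\sum_x\nu(x)\widehat W(x)^s\le C\sum_{I,J}\sum_x\nu_I(x)\hat\lambda(x_J)^s .
\]
Cut the window at the ends of $I$ and $J$, and factorize by fading memory. A segment outside $J$ contributes at most $1$. The segment $I\cap J$ contributes at most $1+\E_Q\hat\lambda^s$, which is finite by Lemma~\ref{lem:tail}. Each of the at most two segments of $J\setminus I$ contributes, for some $\ell\le n$,
\[
\sum_{|w|=\ell}P(w)\hat\lambda(w)^s\le1+C\,\E_P\widehat W\le Cn .
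\]
There are at most $n^4$ pairs $(I,J)$, so the whole sum is at most $C_sn^6$. Now use \eqref{eq:decomp}, the inequality $\log(1+t)\le t^s/s$, and the bound $\widehat W\le e^{Cn}$ on the remainder $\rho$:
\[
\E_Mg_\gamma\le-\tfrac12\sigma n\gamma+C_sn^6\delta\gamma^s+Cn^3\delta^2 .
\]
Since $\theta<\frac12$, the last term is negligible compared with \eqref{eq:gain}. Hence
\[
\gamma_\star+\delta^{1/(1-\theta)}\le C_sn^5\delta\gamma_\star^s .
\]
The first term on the left gives $\gamma_\star\le\delta^{1/(1-s)-o(1)}$. The second gives $\gamma_\star\ge\delta^{\theta/(s(1-\theta))+o(1)}$. Letting $s\uparrow\theta$ yields $\gamma_\star=\delta^{1/(1-\theta)+o(1)}$, and $1-\theta=2-\hat\kappa$. \qed

\end{document}
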